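# Locally Optimal Cuts Are Complete for Potential Problems, but Not at Any Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balliu et al. introduced *local potential problems*, with locally optimal cut as the guiding example. We ask whether this example is the hardest problem of its class. In bounded-degree graphs, the answer depends on the order of the quantifiers.

Every local potential problem reduces, in $O(1)$ LOCAL rounds, to unweighted locally optimal cut in graphs of some constant degree. If the radius, degree and output alphabet of the problem are fixed, the degree we need is linear in the *stiffness* of the potential, which compares the size of its terms with its smallest improvement. This dependence is optimal.

However, no single local potential problem is complete. In particular, there is a constant $C$ such that, for every fixed $\Delta$, finding a locally optimal cut at degree $C\Delta$ takes $\Omega(\log n)$ steps even with an oracle for degree $\Delta$. In one step, the oracle returns an adversarially chosen locally optimal cut of any degree-$\Delta$ virtual graph with $O(1)$ vertices per node. The separation comes from an $\ell_p$ stability inequality for local optima, whose critical exponent for cuts is $1+\Theta(1/\Delta)$ for large $\Delta$. We also show that, for large constant $\Delta$, local computation algorithms for locally optimal cut need $n^{1-O(1/\Delta)}$ probes.

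## 1 Introduction

In this work, we compare local potential problems with each other. We show that locally optimal cuts can simulate all of them (Section 1.1), and that no fixed degree suffices for this (Section 1.2).

### 1.1 Locally optimal cuts

A cut is *locally optimal* if no node has more neighbors on its own side than on the other side. We write $\mathrm{Cut}_\Delta$ for the problem of finding such a cut in graphs of maximum degree at most $\Delta$.

Balliu, Boudier, d'Amore, Kuhn, Olivetti, Schmid and Suomela [BBd+25] placed this problem in a much larger family. In a *local potential problem*, each constant-radius neighborhood has a cost that depends on its labels, and any labeling whose total cost cannot be lowered by a single node is a solution. They solve all such problems in $O(\log^6 n)$ randomized and $\tilde O(\log^8 n)$ deterministic rounds in bounded-degree graphs.

Cuts look like a very special case. They have no inputs and no weights, and their only interaction asks two neighbors to differ. How much of the family do they capture?

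**Broader context: complete problems.** Several classes of distributed problems are studied through a complete problem. The Lovász local lemma plays this role for sublogarithmic randomized time [CP19], and network decomposition does so for sequential polylogarithmic locality [GKM17]. To our knowledge, completeness has not been considered for local potential problems.

**Prior work.** For $\Delta\ge3$, $\mathrm{Cut}_\Delta$ needs $\Omega(\log n)$ deterministic and $\Omega(\log\log n)$ randomized rounds [BHL+19]. For growing degrees it needs $\Omega(\min\{\Delta,\sqrt n\})$ rounds [BBd+25], although a relaxed version can be solved in time independent of $\Delta$ [CD26]. These bounds do not say whether one constant degree can simulate another.

In the centralized setting, weighted local max-cut is PLS-complete [SY91]. This remains true at degree five [ET11], and also when the weights are on the nodes [FKL+20]. These reductions simulate an entire circuit with exponentially large weights, so they are neither local nor unweighted.

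**Our contribution.** Every local potential problem in bounded-degree graphs has a constant-round reduction to $\mathrm{Cut}_\Delta$ for some constant $\Delta$ (Theorem 3.1). Hence an algorithm for locally optimal cuts at all constant degrees gives an algorithm for the whole class. Conversely, a lower bound for any potential problem, however artificial, gives a lower bound for cuts.

**An application: probe complexity.** For large constant $\Delta$, a local computation algorithm for $\mathrm{Cut}_\Delta$ needs $n^{1-O(1/\Delta)}$ probes per query (Corollary 5.7).

### 1.2 A hierarchy of potential problems

By analogy with [ET11], one might expect a single degree to be enough. This is false, even for adaptive reductions.

**Our contribution.** Each potential problem has a constant *stiffness* $\kappa$ (Definition 2.1), and $\mathrm{Cut}_\Delta$ has stiffness at most $2\Delta$. Give a LOCAL algorithm an oracle that returns worst-case local minima of arbitrary potentials of stiffness $\kappa$, with $O(1)$ variables per node. We prove that it still needs $\Omega(\log n)$ rounds or oracle calls to solve $\mathrm{Cut}_{C\kappa}$, where $C$ is an absolute constant (Theorem 5.1).

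Thus no potential problem is complete, and cuts form an infinite hierarchy in which multiplying the degree by a constant always gives a strictly harder problem (Corollary 5.5). The theorem covers randomized algorithms, where the oracle may see the random bits drawn so far. With no oracle calls, it is an ordinary randomized $\Omega(\log n)$ bound for large constant degree.

**Open questions.** Our separation concerns reductions. It leaves open whether the asymptotic round complexity of $\mathrm{Cut}_\Delta$ is the same for all large constants $\Delta$. We also do not know whether $\mathrm{Cut}_{\Delta+2}$ is always strictly harder than $\mathrm{Cut}_\Delta$, or whether $o(n)$ probes suffice at every constant degree.

### 1.3 New techniques and key ideas

**Informal intuition.** To make two vertices of a cut instance prefer the same side, we could put a third vertex between them. If the two disagree, the middle vertex is tied. It settles opposite to one of them and then holds that vertex in place, which may create a spurious local optimum. However, an arbitrarily weak force can break a tie. We therefore compute which vertex wants to move, and break the tie in its favor.

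**Reduction (Sections 3 and 4).** We write any potential as a sum of cut edges and terms $-|L|$, where $L$ is a linear form that cannot jump over zero in one flip. Auxiliary vertices implement these terms, and weak circuits break their ties.

Several ingredients have predecessors. The algebra is a variant of quadratization [FD05, Ish11]. Circuits with decreasing weights, tie-breaking biases, and gadgets that barely affect their inputs appear in PLS reductions [SY91, ET11, FKL+20]. Odd-degree twins and the additive encoding of labels come from [BBd+25]. Our task is to achieve all this locally, without weights or constants, and with linear degree.

**Lower bound (Section 5).** Take a base instance and many perturbations of it, as in the definition of block sensitivity [Nis91]. Let $c(v)$ count the perturbations that touch $v$, and let $f(v)$ count those that change the output of $v$. We choose local optima such that $\|f\|_p=O(\kappa)\|c\|_p$ for $p=1+1/(8\kappa)$. Communication rounds and further oracle calls worsen the constant in this inequality, but they preserve the exponent. A tree of parity gates violates the inequality, and our reduction turns the tree into a cut instance of degree $O(\kappa)$.

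The proof combines an exchange argument related to [BBd+25, Lemma 4.7] with a reweighting of the potential, an idea used for cuts by Conley and Tamuz [CT21]. The statement is analogous to Meyers' estimate for elliptic equations [Mey63], where the gain in the exponent depends on the ellipticity ratio.

## 2 Preliminaries

### 2.1 Notation and definitions

Graphs are finite and simple, and $\|f\|_p=(\sum_v|f(v)|^p)^{1/p}$. We use the standard LOCAL model with unique identifiers, port numbers and known $n$. A cut $\ell\colon V\to\{-1,+1\}$ is locally optimal exactly when

$$\ell(v)\sum_{u\in N(v)}\ell(u)\le0\qquad\text{for all }v.\tag{1}$$

We call the sum in (1) the *neighbor sum* of $v$. If it is nonzero, it determines $\ell(v)$.

**Definition 2.1 (Potential).** Consider a finite set of variables with labels from a finite set $\Sigma$. A *potential* is a finite sum $\Phi=\sum_e\varphi_e$ of real-valued *terms*, where $\varphi_e$ depends on a nonempty set $V_e$ of variables. A *local minimum* is a labeling in which no change of one variable lowers $\Phi$.

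The potential is *normalized* if every change of one variable that lowers $\Phi$ lowers it by at least $1$. With $\omega_e=\max\varphi_e-\min\varphi_e$, the *stiffness* of a normalized potential is

$$\max_v\sum_{e:\,v\in V_e}|V_e|\,\omega_e .$$

For example, the number of uncut edges is a normalized potential of stiffness at most $2\Delta$.

### 2.2 Problems of interest

Potential problems are formalized in [BBd+25] as *locally optimal problems* (LOPs). An LOP has a constant degree bound, a constant radius $r$, and finite input and output alphabets. It assigns a cost to every labeled radius-$r$ neighborhood. An instance thus defines a potential with one term and one variable per node, where the variable comprises the outputs on the node and its half-edges.

In [BBd+25], a node is unhappy if it can lower both its own term and the total. In particular, every local minimum is a solution. There are finitely many possible improvements, so we can normalize by dividing by the smallest one. The stiffness is then bounded over all instances, and we call its maximum the stiffness of the LOP.

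**Definition 2.2 (Local reduction).** A *local reduction* from $\Pi$ to $\Pi'$ builds, in $O(1)$ deterministic rounds, a virtual instance of $\Pi'$. Each node hosts $O(1)$ virtual vertices, and adjacent virtual vertices have hosts at distance $O(1)$. Any solution of the virtual instance can be turned into a solution of $\Pi$ in $O(1)$ rounds.

Our lower bound holds for a more permissive notion.

**Definition 2.3 (Oracle algorithm).** A *$\kappa$-oracle algorithm with load $b$* performs a sequence of $T$ communication rounds and $Q$ calls. The sequence and $b$ depend only on $n$. Nodes may draw fresh random bits at any time.

In a call, each node owns $b$ variables, with labels from a finite set fixed in advance, and submits all terms that contain its variables. The submissions must always fit together into a normalized potential of stiffness at most $\kappa$. An adversary, who knows the input and the random bits drawn so far, picks a local minimum. Each node then learns the labels of its own variables.

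The algorithm *solves* a problem if, for every instance and every adversary, its output is correct with probability at least $2/3$.

A term may contain variables of nodes that are far apart. A local reduction to an LOP of stiffness at most $\kappa$ gives a $\kappa$-oracle algorithm with $T=O(1)$, $Q=1$ and $b=O(1)$.

## 3 The reduction

**Theorem 3.1.** *Let $\Pi$ be an LOP of stiffness at most $\kappa$, where $\kappa\ge1$. Then $\Pi$ has a local reduction to $\mathrm{Cut}_\Delta$ for some $\Delta=O(\kappa)$. The hidden constant depends only on the radius, the degree bound and the output alphabet of $\Pi$.*

The main case is that of Boolean variables. A *$(d,W)$-potential* has linearly ordered variables $x_i\in\{-1,+1\}$ and terms with values in $\{0,\dots,W\}$. Each term contains at most $d$ variables, and each variable lies in at most $d$ terms. We measure distances between variables in the graph that joins two variables if they share a term.

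**Lemma 3.2.** *For every $d$ there is an integer $K_d$ such that every $(d,W)$-potential $\Phi$ with $W\ge1$ has a graph $H(\Phi)$ with the following properties.*

1. *Its vertices are the pairs $(i,j)$, where $i$ is a variable, called the host, and $1\le j\le K_dW^2$. Its maximum degree is at most $K_dW$.*
2. *Adjacent vertices have hosts at distance at most $2$. The neighbors of $(i,j)$ are determined by $d$, $W$, and the terms and order of the variables within distance $K_d$ of $i$.*
3. *If $\ell$ is a locally optimal cut of $H(\Phi)$, then $x_i=\ell(i,1)\,\ell(i,2)$ is a local minimum of $\Phi$.*

In the construction and analysis of $H(\Phi)$, hidden constants depend only on $d$.

### 3.1 Preliminary definitions and results

A function $g$ on $\{-1,+1\}^q$ is *even* if $g(-s)=g(s)$, and *odd* if $g(-s)=-g(s)$.

**Lemma 3.3.** *Every even function $g\colon\{-1,+1\}^q\to\mathbb Q$ can be written as*

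$$g(s)=c+\sum_{u<v}c_{uv}s_us_v-\sum_L a_L|L(s)|$$

*with rational coefficients and $a_L>0$. Here each $L$ is an integer linear form that takes only even values, and in which each of $s_2,\dots,s_q$ has coefficient $0$ or $1$.*

*Proof.* Both sides are even, so we may fix $s_1=1$. Write $g$ as a multilinear polynomial in $z_u=(1+s_u)/2$, for $u\ge2$.

For a set $S\subseteq\{2,\dots,q\}$ of size $t\ge3$, let $Z=\sum_{u\in S}z_u$ and $z_S=\prod_{u\in S}z_u$. Checking the cases $Z\le t-2$, $Z=t-1$ and $Z=t$ gives

$$\begin{aligned}
-|Z-(t-1)|&=Z-(t-1)-2z_S,\\
-|Z-(t-2)|&=Z-(t-2)-2\sum_{u\in S}z_{S\setminus\{u\}}+2(t-2)z_S .
\end{aligned}$$

The monomial $z_S$ has opposite signs in the two identities. Hence we can remove it from $g$ by subtracting a positive multiple of one left-hand side, which otherwise affects only monomials of lower degree. We repeat this, from high degrees to low, until the degree is at most two.

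The subtracted functions have the required form, because for every integer $\theta$,

$$2|Z-\theta|=\Bigl|\sum_{u\in S}s_u+(t-2\theta)s_1\Bigr|.$$

Finally, express the remainder in $s_2,\dots,s_q$ and replace each linear monomial $s_u$ by $s_1s_u$. ∎

A cut has no preferred side, so we represent each variable by two *spins*: a *data spin* $\sigma_i$ and a *reference spin* $\rho_i$, with $x_i=\sigma_i\rho_i$. Let $F(\sigma,\rho)=\Phi(x)$, and let $P$ be the set of pairs of variables that share a term.

**Lemma 3.4 (Normal form).** *There are positive integers $\gamma=O(1)$ and $N=\Theta(W)$, depending only on $d$ and $W$, such that*

$$\gamma F(\sigma,\rho)=N\sum_{\{i,j\}\in P}\sigma_i\sigma_j-\sum_{L}a_L|L(\sigma,\rho)|+R(\rho)\tag{2}$$

*for some function $R$. The second sum runs over a family of linear forms*

$$L=\sum_{i\in S_L}\sigma_i+\sum_j\beta_{L,j}\rho_j,$$

*called folds. Each fold takes only even values and has $S_L\neq\emptyset$, and all its variables lie in a common term. The coefficients are integers with $1\le a_L=O(N)$ and $|\beta_{L,j}|=O(1)$. Each variable occurs in $O(1)$ folds.*

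*Proof.* For each $q\le2d$ and each $\alpha\in\{-1,+1\}^q$, fix a representation from Lemma 3.3 of the indicator function of $\{\alpha,-\alpha\}$. Let $\gamma$ be a common denominator of all their coefficients.

Each term of $F$ is an even function of at most $2d$ spins. It is therefore a combination of these indicators with coefficients in $\{0,\dots,W\}$. Substitute the fixed representations, taking as $s_1$ the reference spin of the least variable of the term. After we multiply by $\gamma$ and collect the quadratic monomials, all nonconstant summands have integer coefficients of size $O(W)$. Let $N$ be a constant multiple of $W$ that bounds them in absolute value.

We rewrite the quadratic monomials that contain a data spin, using the first identity below for every pair in $P$:

$$\begin{aligned}
c\,\sigma_i\sigma_j&=N\sigma_i\sigma_j-(N-c)\,|\sigma_i+\sigma_j|+(N-c),\\
c\,\sigma_i\rho_j&=-|c|\cdot|\sigma_i-\operatorname{sgn}(c)\rho_j|+|c| .
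\end{aligned}$$

Discard summands with coefficient zero, and put all summands without a data spin into $R$. ∎

Call a variable $i$ *improving* if negating $\sigma_i$ lowers $F$. For each fold $L$, define the *tie-breaker* $g_L=-\sigma_i$, where $i$ is the least improving variable in $S_L$, or $i=\min S_L$ if there is none. Negating all spins does not change which variables are improving. Hence $g_L$ is an odd function of $O(1)$ spins.

Let $\operatorname{Min}(y_1,y_2,y_3)=-\operatorname{sgn}(y_1+y_2+y_3)$ be the minority gate. Every odd function $g\colon\{-1,+1\}^q\to\{-1,+1\}$ has a formula made of such gates. Indeed, if $s_1=+1$ is read as "true", then $\operatorname{Min}(\cdot,\cdot,s_1)$ is the universal gate NOR. So some formula agrees with $g$ when $s_1=+1$. Both are odd, so they agree everywhere. We fix one formula for each odd function.

### 3.2 Description of the graph

Let $M=\mu N$, where $\mu\ge2$ is an integer chosen in Section 4.

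**Taps.** A *tap* for a formula is a gadget whose output vertex is joined to one outside vertex, its *client*. A tap for a single spin $s$ is one vertex, called a *reader* of $s$. A tap for $\operatorname{Min}(g_1,g_2,g_3)$ has a new output vertex, which is the client of six new taps, two for each $g_j$.

**Vertices and edges.** We build $H(\Phi)$ in five steps.

1. For each spin $s$, create an independent set $X_s$ of $M$ vertices.
2. For each $\{i,j\}\in P$, join $X_{\sigma_i}$ completely to $X_{\sigma_j}$.
3. For each fold $L$, create $\mu a_L$ *fold vertices*. Join each of them to all of $X_{\sigma_i}$ for every $i\in S_L$. Make each of them the client of one new tap for $g_L$, and of $M|\beta_{L,j}|$ new taps for $\operatorname{sgn}(\beta_{L,j})\rho_j$ for every $j$.
4. For each spin $s$, split its readers into as few groups of size at most $M-1$ as possible. For each group, create two *buffer vertices*, and join both to the whole group and to all of $X_s$.
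5. The vertices of $X_s$ now have a common neighborhood. If its size is even, add a vertex adjacent exactly to $X_s$.

**Hosts.** Variable $i$ hosts the vertices created for $\sigma_i$ and $\rho_i$ in steps 1, 4 and 5. The fold vertices of $L$ and their taps are hosted by $\min S_L$. All choices are made canonically from the order of the variables. We number the vertices so that $(i,1)\in X_{\sigma_i}$ and $(i,2)\in X_{\rho_i}$, and we pad each host with isolated vertices.

## 4 Analysis of the reduction

We first show that the circuits barely affect the data spins.

**Lemma 4.1.** *There is an integer $B$, depending on $d$ but not on $\mu$ or $W$, such that each vertex of $X_{\sigma_i}$ receives at most $B$ neighbors in steps 4 and 5.*

*Proof.* Readers of $\sigma_i$ occur only in taps for tie-breakers, and $\sigma_i$ is an argument of $O(1)$ tie-breakers. Each $g_L$ has $\mu a_L=O(M)$ taps, and each of these has $O(1)$ readers. So $\sigma_i$ has $O(M)$ readers. Since $M-1\ge M/2$, they form $O(1)$ groups. ∎

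We set $\mu=2B+2$.

**Lemma 4.2.** *In a locally optimal cut of $H(\Phi)$, every set $X_s$ is monochromatic. If we take its label as the value of the spin $s$, then the output vertex of every tap is labeled with the value of its formula.*

*Proof.* The vertices of $X_s$ have the same neighbor sum. It is nonzero because their degree is odd, so (1) gives them the same label.

A buffer vertex of $s$ has $M$ neighbors labeled $s$ and fewer than $M$ other neighbors, so its label is $-s$. A reader is adjacent to two buffer vertices and to its client, so its label is $s$. By induction, the output vertex of a tap for $\operatorname{Min}(g_1,g_2,g_3)$ has neighbor sum $2(g_1+g_2+g_3)\pm1$. This has the sign of $g_1+g_2+g_3$. ∎

*Proof of Lemma 3.2.* Each variable hosts $O(M)$ fold vertices, each with $O(M)$ taps of constant size. A reference spin has $O(M^2)$ readers, and therefore $O(M)$ buffer vertices. It follows that all degrees are $O(M)=O(W)$, and that each host has $O(W^2)$ vertices. This proves property 1.

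The variables of a fold $L$ share a term, and the arguments of $g_L$ are within distance $1$ of $S_L$. So edges join hosts at distance at most $2$. Each step of the construction uses only information within constant distance, which proves property 2.

For property 3, fix a locally optimal cut and read the spins as in Lemma 4.2. Suppose that some variable is improving, and let $i$ be the least one.

Consider a fold $L$ with $i\in S_L$. Then $g_L=-\sigma_i$, so every fold vertex of $L$ has neighbor sum $ML-\sigma_i$. Its label is therefore

$$\tau_L=\begin{cases}-\operatorname{sgn}(L)&\text{if }L\ne0,\\ \sigma_i&\text{if }L=0.\end{cases}$$

Negating $\sigma_i$ turns $L$ into $L-2\sigma_i$. As $L$ is even, either $L=0$ or $|L|\ge2$. In both cases,

$$|L-2\sigma_i|-|L|=2\sigma_i\tau_L .$$

Let $F'$ be the value of $F$ after $\sigma_i$ is negated. By (2),

$$1\le\gamma(F-F')=2\sigma_iY,\qquad\text{where }Y=N\sum_{j:\{i,j\}\in P}\sigma_j+\sum_{L:\,i\in S_L}a_L\tau_L .$$

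The neighbors that a vertex of $X_{\sigma_i}$ receives in steps 2 and 3 contribute exactly $\mu Y$ to its neighbor sum. By Lemma 4.1, the left-hand side of (1) at this vertex is at least $\mu/2-B>0$, a contradiction. Hence no variable is improving, and $x$ is a local minimum of $\Phi$. ∎

*Proof of Theorem 3.1.* Fix a surjection $\pi\colon\mathbb F_2^q\to\Sigma$ with $q\ge 1$. Give each node $v$ one bit $y_{v,g}$ for every nonzero $g\in\mathbb F_2^q$, and let its label be $\pi(\sum_g y_{v,g}\,g)$. Flipping $y_{v,g}$ adds $g$ to this sum, so any change of the label can be made by one flip.

As a function of these bits, the potential has at most $d$ bits per term and at most $d$ terms per bit. Here $d$ depends only on the radius, the degree bound and $\Sigma$.

Replace each term $\varphi_e$ by $\lfloor(d+1)(\varphi_e-\min\varphi_e)\rfloor$. A flip that lowers the old potential lowers the scaled sum by at least $d+1$, and rounding changes this amount by less than $d$. So every local minimum of the new potential encodes a local minimum of the old one.

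Write the bits as signs, and order them by node identifier and then by $g$. Since $\omega_e\le\kappa$, we obtain a $(d,W)$-potential with $W=\lceil(d+1)\kappa\rceil$. Bits that share a term belong to nodes at distance at most $2r$, so Lemma 3.2 gives the local reduction. ∎

## 5 A lower bound for oracle algorithms

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds for every integer $\kappa\ge1$. If a $\kappa$-oracle algorithm with load $b$ solves $\mathrm{Cut}_{C\kappa}$ with $T$ rounds and $Q$ calls, then*

$$T+Q\log(2b)=\Omega(\log n),$$

*where the hidden constant depends only on $\kappa$.*

The proof rests on the next two statements, which we prove in Section 5.3. In both, $\kappa\ge1$ and $p=1+1/(8\kappa)$.

**Theorem 5.2 (Stability).** *Let $\Phi_0,\dots,\Phi_m$ be normalized potentials of stiffness at most $\kappa$, on the same variables and labels. Let $x^0$ be a global minimum of $\Phi_0$. For $i\ge1$, let $x^i$ be a labeling $y$ that minimizes*

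$$\Phi_i(y)+\tfrac12\bigl|\{v:y_v\ne x^0_v\}\bigr|.$$

*Let $c(v)$ count the indices $i$ for which the multisets of terms containing $v$ differ in $\Phi_0$ and $\Phi_i$. Let $f(v)$ count the indices $i$ with $x^i_v\ne x^0_v$. Then each $x^i$ is a local minimum of $\Phi_i$, and*

$$\|f\|_p\le8\kappa\,\|c\|_p .$$

**Lemma 5.3.** *Let $I_0,\dots,I_m$ be instances of a problem on the same nodes and identifiers, where $I_0$ has maximum degree at most $\Delta$. Let $c(v)$ count the indices $i$ for which the input or the port-ordered neighbor list of $v$ differs in $I_0$ and $I_i$. Suppose that, for every $i\ge1$, each solution of $I_i$ differs from each solution of $I_0$ on a fixed node set $Z$. Then every $\kappa$-oracle algorithm for the problem satisfies*

$$m\le3|Z|\,(\Delta+1)^T(9\kappa b)^Q\,\|c\|_p .$$

### 5.1 The lower bound graph

For integers $k,h\ge1$, we first define a potential on a rooted tree, with one variable $x_v\in\{-1,+1\}$ per node.

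**Node set.** A *stage* consists of a *relay* with three children, each of which is the root of a complete binary tree with $k$ levels of *gates*. Each gate on the last level has two children, which are relays of the next stage. After $h$ stages, these children are leaves instead.

The path from the root to a leaf makes $h$ ternary choices and $kh$ binary choices. We group the leaves by their binary choices into $m=2^{kh}$ *blocks* of size $3^h$. The tree has at most $2\cdot3^hm$ nodes.

**Terms.** Given $\xi\in\{-1,+1\}^m$, the potential $\Phi_\xi$ has one term for each node $v$:

- A leaf in block $i$ has the term $3k\cdot\mathbf 1[x_v\ne\xi_i]$.
- A gate with children $u,u'$, on level $j\in\{1,\dots,k\}$ from the top of its stage, has the term $(k+j)\cdot\mathbf 1[x_v\ne x_ux_{u'}]$.
- A relay has the term $k\sum_u\mathbf 1[x_v\ne x_u]$, where $u$ ranges over its children.

This is a $(4,3k)$-potential.

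**Lemma 5.4.** *In every local minimum of $\Phi_\xi$, the root has the label $\prod_i\xi_i$.*

*Proof.* Define the *intended value* of a leaf in block $i$ as $\xi_i$, and that of a gate as the product of the intended values of its children. The three subtrees below a relay carry identical inputs, so its children have a common intended value, which we assign to the relay. The intended value of the root is then $\prod_i\xi_i$.

Suppose that some node does not have its intended value, and let $v$ be a deepest one. Flipping $x_v$ affects only its own term and that of its parent. If $v$ is a leaf or a relay, its own term drops by $3k$, and the parent's term rises by at most $2k$. If $v$ is a gate on level $j$, its own term drops by $k+j$, and the parent's term rises by at most $k+j-1$. In both cases $\Phi_\xi$ decreases, a contradiction. ∎

This flip also lowers the term of $v$, so the lemma holds for solutions in the sense of [BBd+25] as well.

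**Properties.** Fix an order of the variables, and let $H_\xi=H(\Phi_\xi)$, with ports ordered by vertex name. By Lemmas 3.2 and 5.4, the following hold.

- **(a)** All graphs $H_\xi$ have the same $\Theta(k^23^hm)$ vertices, and maximum degree at most $3K_4k$.
- **(b)** There is a fixed set $Z$ of two vertices whose labels have product $\prod_i\xi_i$ in every locally optimal cut of $H_\xi$.
- **(c)** Each neighbor list depends on $O(1)$ coordinates of $\xi$, because the tree has degree at most four.

Let $I_0$ be the graph for $\xi=(1,\dots,1)$, and let $I_i$ be the graph in which only $\xi_i$ is negated. By (c), we have $c(v)=O(1)$ at every vertex. Hence, for fixed $k$ and every exponent $p\ge1$,

$$\frac{m}{\|c\|_p}=\Omega\!\left(\Bigl(\frac{m^{p-1}}{3^h}\Bigr)^{1/p}\right).\tag{3}$$

*Proof of Theorem 5.1.* Set $k=3(8\kappa+1)\le27\kappa$ and $C=81K_4$, so that all degrees are at most $C\kappa$. Given a large $n$, take the largest $h$ for which the graphs have at most $n$ vertices, and add isolated vertices. Then $h=\Theta(\log n)$.

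For $p=1+1/(8\kappa)$ we have $(p-1)/p=1/(8\kappa+1)$, so $m^{(p-1)/p}=8^h$. By (b), Lemma 5.3 applies, and together with (3) it gives

$$(C\kappa+1)^T(9\kappa b)^Q=\Omega\bigl((8/3)^h\bigr).$$

Taking logarithms completes the proof. ∎

### 5.2 Consequences

**Corollary 5.5.** *The following hold for local reductions.*

1. *There is no LOP to which all LOPs reduce.*
2. *For every $\Delta\ge1$, $\mathrm{Cut}_{2C\Delta}$ does not reduce to $\mathrm{Cut}_\Delta$.*
3. *The degree $O(\kappa)$ in Theorem 3.1 is optimal, already for radius one, degree four and two output labels.*

*Proof.* The first two claims follow from Theorem 5.1, because every LOP has finite stiffness and $\mathrm{Cut}_\Delta$ has stiffness at most $2\Delta$.

For the third, let $\Pi_k$ be the LOP on graphs of degree at most four in which the input of a node specifies its term. The term may be any function from the binary outputs in the node's closed neighborhood to $\{0,\dots,3k\}$. This LOP has stiffness at most $75k$, and the trees above are instances of it.

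The bound (3) also holds for these trees. Apply Lemma 5.3 to them, with $Z$ consisting of the root and $\kappa=2\Delta$. As before, this rules out a local reduction from $\Pi_k$ to $\mathrm{Cut}_\Delta$ whenever $k\ge48\Delta+3$. ∎

Call $\mathrm{Cut}_\Delta$ *$p$-stable* if there is a constant $A$ such that all families of instances $I_0,\dots,I_m$ on a common vertex set have solutions with $\|f\|_p\le A\|c\|_p$. Here $f$ and $c$ are as in Theorem 5.2.

**Corollary 5.6.** *For large $\Delta$, the supremum of all $p$ for which $\mathrm{Cut}_\Delta$ is $p$-stable is $1+\Theta(1/\Delta)$.*

*Proof.* Theorem 5.2 gives stability for $p=1+1/(16\Delta)$. Conversely, let $k=\lfloor\Delta/(3K_4)\rfloor$ and $p\ge1+2/k$. By (b), any choice of solutions has $f(z)\ge m/2$ for some $z\in Z$. By (3), $\|f\|_p/\|c\|_p=\Omega((4/3)^{h/p})$, which is unbounded. ∎

A *local computation algorithm* reports the label of a queried vertex after probing neighbor lists of the graph. With probability at least $2/3$ over its shared random bits, its answers must form a valid solution.

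**Corollary 5.7.** *For every sufficiently large constant $\Delta$, a local computation algorithm for $\mathrm{Cut}_\Delta$ needs $n^{1-O(1/\Delta)}$ probes per query in the worst case.*

*Proof.* Take $k$ as in Corollary 5.6, and choose $h$ as in the proof of Theorem 5.1. By (b), two queries on $H_\xi$ reveal the parity of $\xi$. By (c), each probe can be answered by reading $O(1)$ coordinates of $\xi$. The randomized query complexity of parity is $\Omega(m)$, and (a) gives $m=\Omega(n^{k/(k+\log_23)})$. ∎

### 5.3 Technical claims and proofs

*Proof of Theorem 5.2.* The global minimum $x^0$ is a local minimum. For $i\ge1$, a change of one variable that lowers $\Phi_i$ lowers it by at least $1$, and raises the penalty by at most $1/2$. So $x^i$ is a local minimum too.

*An exchange inequality.* Fix $i\ge1$ and a set $A$ of variables. Write $x=x^0$ and $y=x^i$. Let $D_i$ be the set where $x$ and $y$ differ, and let $C_i$ be the set of variables whose terms differ in $\Phi_0$ and $\Phi_i$.

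Swap the two labelings on $A$. That is, let $x'$ equal $y$ on $A$ and $x$ elsewhere, and let $y'$ equal $x$ on $A$ and $y$ elsewhere. The penalty of $y'$ is smaller than that of $y$ by $|D_i\cap A|/2$. The optimality of $x$ and $y$ therefore gives

$$\tfrac12|D_i\cap A|\le\bigl(\Phi_0(x')-\Phi_0(x)\bigr)+\bigl(\Phi_i(y')-\Phi_i(y)\bigr).\tag{4}$$

Only terms that meet $A$ contribute to the right-hand side. Match identical terms of $\Phi_0$ and $\Phi_i$ as far as possible. An unmatched term has all its variables in $C_i$. By the stiffness bound, the unmatched terms of the two potentials contribute at most $2\kappa|C_i\cap A|$ in total.

A matched pair contributes $\varphi_e(x')+\varphi_e(y')-\varphi_e(x)-\varphi_e(y)\le2\omega_e$. This contribution is zero if $V_e\setminus A$ avoids $D_i$, because then $x'=y$ and $y'=x$ on $V_e$. So it is always at most $2\omega_e|(V_e\setminus A)\cap D_i|$.

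Summing (4) over $i$ yields

$$\sum_{v\in A}f(v)\le4\kappa\sum_{v\in A}c(v)+4\sum_{e:\,V_e\cap A\ne\emptyset}\omega_e\sum_{u\in V_e\setminus A}f(u).\tag{5}$$

Here and below, $e$ ranges over the terms of $\Phi_0$.

*Integration over level sets.* Put $\delta=p-1=1/(8\kappa)$ and $f_e=\max_{u\in V_e}f(u)$. Apply (5) to $A=\{v:f(v)^\delta>t\}$ and integrate over $t\ge0$. A pair $(e,u)$ with $u\in V_e$ appears in the last sum exactly when $f(u)^\delta\le t<f_e^\delta$. Hence

$$\|f\|_p^p\le4\kappa\sum_vc(v)f(v)^\delta+4\sum_e\omega_e\sum_{u\in V_e}f(u)\bigl(f_e^\delta-f(u)^\delta\bigr).\tag{6}$$

For $0<a\le a'$, concavity gives

$$a\bigl((a')^\delta-a^\delta\bigr)\le\delta a^\delta(a'-a)\le\delta\,(a')^p,$$

and the resulting bound also holds for $a=0$. So the last summand of (6) is at most

$$4\delta\sum_e|V_e|\,\omega_ef_e^p\;\le\;4\delta\sum_vf(v)^p\sum_{e:\,v\in V_e}|V_e|\,\omega_e\;\le\;4\delta\kappa\|f\|_p^p=\tfrac12\|f\|_p^p .$$

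By Hölder's inequality, $\sum_vc(v)f(v)^\delta\le\|c\|_p\|f\|_p^{p-1}$. Substituting both bounds into (6) gives $\|f\|_p\le8\kappa\|c\|_p$. ∎

*Proof of Lemma 5.3.* Run the algorithm on all $m+1$ instances with the same random bits. Answer each call with the labelings of Theorem 5.2, breaking ties lexicographically. The answer on $I_i$ depends only on the potentials submitted on $I_i$ and $I_0$, which are determined by the bits drawn so far. This is therefore a valid adversary for each instance.

For each $i\ge1$ we maintain a growing set of *$i$-marked* nodes, such that every unmarked node has the same state and neighbor list in the runs on $I_0$ and $I_i$. Initially, we mark the nodes whose input or neighbor list differs. Let $g(v)$ count the indices $i$ for which $v$ is $i$-marked, so initially $g=c$. We bound the new count $g'$ after each step.

In a communication round, we $i$-mark all neighbors in $I_0$ of $i$-marked nodes. Any node that stays unmarked receives the same messages in both runs. We have $g'(v)\le\sum_{u\in N[v]}g(u)$, where $N[v]$ is the closed neighborhood in $I_0$. By Jensen's inequality,

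$$\|g'\|_p^p\le(\Delta+1)^{p-1}\sum_v\sum_{u\in N[v]}g(u)^p\le(\Delta+1)^p\|g\|_p^p .$$

In a call, an unmarked node submits the same terms in both runs. So each variable owned by $v$ has different terms for at most $g(v)$ indices. Theorem 5.2 then gives $\|f\|_p\le8\kappa b^{1/p}\|g\|_p$. We $i$-mark the nodes that receive different answers in the two runs. Then $g'(v)$ is at most $g(v)$ plus the sum of $f$ over the $b$ variables of $v$, and hence

$$\|g'\|_p\le\|g\|_p+b^{1-1/p}\|f\|_p\le9\kappa b\,\|g\|_p .$$

At the end, for every choice of random bits, $\|g\|_p\le(\Delta+1)^T(9\kappa b)^Q\|c\|_p$.

For each $i\ge1$, the runs on $I_0$ and $I_i$ both succeed with probability at least $1/3$. In that case some node of $Z$ is $i$-marked. Therefore

$$\frac m3\le\mathbb E\sum_{z\in Z}g(z)\le|Z|\,(\Delta+1)^T(9\kappa b)^Q\|c\|_p .\qquad∎$$
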